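# Kernelized Proximal Regularization Matches the Averaged Bayes Risk on Log-Concave Tasks up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a meta-learner loses when its base learner is a convex problem with a learned kernel and a learned proximal center. We consider tasks that are linear in an arbitrary finite-dimensional embedding, with log-concave weights and an arbitrary input distribution. The kernel is the task covariance, and the center is the task mean plus a single Gaussian draw. For noise-free classification with the hinge loss, the $n$-shot error is at most a polylogarithmic factor times the sum of $1/n$ and the Bayes error averaged over $0,\dots,n$ shots. The factor depends on neither the dimension nor the margin. For softmax labels with a fixed number of classes, the same holds in Hellinger risk, with only logarithmic dependence on the size of the logits. The Gaussian draw cannot be omitted. On one family of Gaussian tasks, with the same kernel, the mean center has error $\Omega(n^{-7/8})$ for every regularization strength, while the random center has error $O(\log^2 n/n)$.

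## 1 Introduction

A meta-learner uses earlier tasks to prepare for a new one. The ideal preparation is to know the task distribution and apply the Bayes rule. Practical methods retain much less. MetaProx, proposed by Jiang, Kwok and Zhang [1], retains a kernel $\mathcal K$ and a function $f_\theta$, and adapts to a support set by solving

$$\min_f\ \sum_{i=1}^n \ell(f(x_i),y_i)+\frac\lambda2\|f-f_\theta\|_{\mathcal H}^2, \tag{1}$$

where $\mathcal H$ is the reproducing kernel Hilbert space of $\mathcal K$. In their experiments, this outperforms both fine-tuning and kernel methods without a center.

Their theorems concern the convergence of meta-training. They leave open how the best learner of the form (1) compares with an unrestricted learner. Classification makes this comparison hard. Neither learner has a closed form, margins can be tiny, and the directions that must be estimated accurately change from task to task.

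In this paper, we give such a comparison for log-concave task distributions. Let $I_n$ be the information that $n$ examples carry about the task. We show that (1) attains risk $(I_n+1)/n$ up to logarithmic factors, for a fixed number of outputs. This holds for noise-free classification and, in Hellinger risk, for every log-concave likelihood that is Lipschitz in total variation. With finitely many labels, no learner has an averaged learning curve below this level, apart from logarithmic factors and an additive $1/n$.

The base learner is unchanged, and only the choice of center is new. We move it away from the task mean in a random direction, once for all tasks. A short convexity argument then bounds the degrees of freedom of (1) by the optimal value of a second proximal problem. Results from convex geometry bound that value by $I_n$.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A random vector is isotropic if it has mean zero and covariance $\mathbf I$. The squared Hellinger distance is $h^2(p,q)=1-\int\sqrt{pq}$. The letters $c,C$ denote positive universal constants whose values may change.

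## 2 Related Work

A task $\tau$ supplies a support set of $n$ examples, and the base learner is scored on an independent query. Meta-initialization learns a starting point for gradient descent [2]. Meta-regularization learns the center of a quadratic penalty [3, 4]. R2D2 [5] and MetaOptNet [6] learn a kernel and keep the center at zero, and MetaProx [1] learns both. Existing risk bounds for these methods are stated through the variance of the task parameters [4] or the dimension of a shared subspace [7].

For a single task, support vector machines have bounds in terms of dimension, margin, or the number of support vectors [8]. Regularized logistic regression has effective-dimension bounds under self-concordance conditions [9]. These quantities are not tied to the Bayes risk of a given task distribution.

Haussler, Kearns and Schapire [10] and Haussler and Opper [11] relate Bayes learning curves to $I_n$. The closest earlier guarantee we know is for the Bayes point [12]. For a log-concave posterior, its centroid is within a constant factor of the Bayes classifier [13]. That rule needs the entire prior and an integral over the posterior. Ours needs two moments, at most two tuned scalars, and one instance of (1).

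Random centers have been used for approximate posterior sampling [14, 15] and, as objective perturbation, for privacy [16]. We are not aware of a comparison with the Bayes risk for a single such solution.

Our proofs borrow several tools. Stein's identity is used to count active constraints as in [17]. Gaussians placed inside a version space appear in [18], and the Hellinger information inequality is from [19]. We use the slicing theorem of Klartag and Lehec [20], whose entropic meaning is developed in [21]. Lemma 4 adapts the stochastic localization argument of Eldan [22] and Eldan and Lehec [23].

## 3 Meta-Regularization around a Random Center

### 3.1 Mean Center versus Random Center

For linear regression with the square loss, the best center is the task mean [1, Proposition 2]. Classification behaves differently. Let $w_\tau\sim\mathcal N(0,\mathbf I)$ in $\mathbb R^d$ and $y=\operatorname{sign}\langle w_\tau,x\rangle$. Consider the base learner

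$$\hat g=\operatorname*{argmin}_g\ \sum_{i=1}^n\big(\eta-y_i\langle g,x_i\rangle\big)_++\frac\lambda2\|g-\theta\|^2. \tag{2}$$

Its kernel is the true task covariance. The choice $\theta=0$ is both the task mean and the center used by MetaOptNet. All proofs are deferred to the appendix.

**Proposition 1.** *For every sufficiently large $n$, there are a dimension $d$ and an input distribution on the unit sphere with the following properties.*

*(i) For $\theta=0$ and all $\eta,\lambda>0$, the expected query error of (2) is at least $c\,n^{-7/8}$.*

*(ii) For some $\theta,\eta,\lambda$, it is at most $C\log^2 n/n$.*

In (i), the solution stops at the edge of a tight cluster of inputs. It fits the observed members through their individual features and misclassifies the unseen ones. A random center separates the cluster's constraints, so few of them are active.

### 3.2 Proposed Algorithm

**Assumption 1** (Log-concave tasks). *Task $\tau$ has scores*

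$$f_\tau(x)=m(x)+Z(x)w_\tau\in\mathbb R^N,$$

*where $w_\tau$ is isotropic and log-concave in $\mathbb R^d$, and $m,Z$ are measurable. Inputs are i.i.d. from an arbitrary distribution and independent of $w_\tau$.*

After whitening, this covers log-concave weights on any fixed embedding of any finite dimension. Examples are Gaussian weights, Laplace weights, and uniform weights on a convex body.

We take the covariance kernel $\mathcal K(x,x')=Z(x)Z(x')^\top$ and the center $f_\theta=m+Z\theta$. Then (1) is the problem in step 2 below.

> **Algorithm 1** Proximal regularization around a random center.
>
> **Require:** $m$, $Z$, loss $\ell$, and scalars $s,\lambda>0$.
>
> 1. Draw $\theta\sim\mathcal N(0,s\mathbf I)$ once, and keep it for all tasks.
> 2. For each task, compute $\hat g=\operatorname{argmin}_g\sum_{i=1}^n\ell\big(m(x_i)+Z(x_i)g,\,y_i\big)+\frac\lambda2\|g-\theta\|^2$.
> 3. Predict with $\hat f=m+Z\hat g$.

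**Classification.** The kernel is matrix-valued in general. Suppose the task distribution is invariant under permuting the classes, and $\ell$ depends only on score differences. After subtracting the average score, the kernel has the form $K(x,x')(\mathbf I-\mathbf 1\mathbf 1^\top/N)$. Subgradients of $\ell$ are orthogonal to $\mathbf 1$, so the kernel $K(x,x')\mathbf I$ gives the same solution. Step 2 is then the $N$-way base learner in [1, Eq. (7)].

### 3.3 Theoretical Analysis

The following Lemma explains the role of the random center. Let $L$ be proper, lower semicontinuous and convex on $\mathbb R^r$. Define

$$\Phi(\theta)=\min_g\Big\{L(g)+\frac{\|g-\theta\|^2}{2s}\Big\}.$$

Let $\hat g(\theta)$ be the minimizer and $u(\theta)=\theta-\hat g(\theta)$. The quantity $\operatorname{tr}\nabla u$ counts the directions in which the data override the center.

**Lemma 1.** *If $\theta\sim\mathcal N(0,s\mathbf I)$, then*

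$$\mathbb E\Big[L(\hat g)+\frac{\|u\|^2}{2s}+\operatorname{tr}\nabla u\Big]\le\mathbb E\,\Phi(2\theta).$$

The right side is an expected minimum, so any comparator bounds it. We build the comparator from the true posterior, which the algorithm never sees.

Let $I_n=I(w_\tau;y_{1:n}\mid x_{1:n})$. This is the smallest cumulative excess log-loss that any learner can achieve on $n$ examples [11]. Let

$$\kappa=\sup\big\|\mathbb E[\langle X,e\rangle XX^\top]\big\|_F,$$

where the supremum is over unit vectors $e$ and isotropic log-concave $X$ of dimension at most $N(n+1)$. The exponential law gives $\kappa\ge2$, and Klartag's Poincaré bound [24] gives $\kappa^2\le C\log(2Nn)$. The recent bound $\kappa^2\le8$ (see [25, Section 3]) removes this logarithm. We keep $\kappa$ explicit so that either result can be used.

**Theorem 1** (Noise-free classification). *Let Assumption 1 hold with $N\ge2$. Let $y$ be the index of the largest score, assumed unique almost surely. Use the hinge loss $\ell(v,y)=\sum_{y'\ne y}(\eta-v_y+v_{y'})_+$ and $s=c/\log(2Nn)$. There are $\eta,\lambda>0$, depending on $n$ and on the task and input distributions, such that the query error of Algorithm 1 satisfies*

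$$\mathbb P(\text{error})\le C\kappa^2\log^2(2Nn)\,\frac{I_{n+1}+1}{n}.$$

Next, we allow noisy labels.

**Assumption 2** (Log-concave likelihood). *Given the task and the inputs, labels are independent with density $p(\cdot\mid f_\tau(x))$. The loss $\ell(v,y)=-\log p(y\mid v)$ is convex and lower semicontinuous in $v\in\mathbb R^N$. Moreover, $\mathrm{TV}\big(p(\cdot\mid v),p(\cdot\mid v')\big)\le R_0\|v-v'\|$, and $R=R_0\,\mathbb E\|Z(x)\|$ is finite.*

This includes softmax and probit classification, and regression with any log-concave noise density. The number $R$ measures the signal strength.

**Theorem 2** (Noisy labels). *Let Assumptions 1 and 2 hold. With $s=c/(N^2\log(2Nn))$ and $\lambda=1/s$, Algorithm 1 satisfies*

$$\mathbb E\,h^2\big(p(\cdot\mid f_\tau(x)),\,p(\cdot\mid\hat f(x))\big)\le C\kappa^2N^2\log^2(2Nn)\log\big(2n(1+R)\big)\,\frac{I_n+1}{n}.$$

Both bounds are averages over $\theta$. Hence some fixed center satisfies them, and a random center satisfies ten times the bound with probability at least $9/10$.

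Let $\mathcal R_t^*$ be the smallest $t$-shot risk among all learners, including those that know the task and input distributions. Risk means error probability in Theorem 1 and Hellinger risk in Theorem 2. Put

$$\bar{\mathcal R}_n=\frac1n\Big(1+\sum_{t=0}^n\mathcal R_t^*\Big).$$

**Corollary 1.** *The error in Theorem 1 is at most $C\kappa^2\log^3(2Nn)\,\bar{\mathcal R}_n$. If the label set $\mathcal Y$ is finite, the risk in Theorem 2 is at most*

$$C\kappa^2N^2\log^2(2Nn)\log\big(2n(1+R)\big)\log(2n|\mathcal Y|)\,\bar{\mathcal R}_n.$$

In these settings, suppose some method has learning curve $O(n^{-\alpha})$ with $0<\alpha\le1$. It may fine-tune a network or learn in context. Then (1) attains the same rate up to logarithms. None of the factors depends on $d$.

## 4 Conclusion

For log-concave tasks, a kernel and a proximal center suffice to match the averaged Bayes learning curve in classification, up to logarithms and an additive $1/n$. With the covariance kernel, centering at the task mean can lose a polynomial factor, and a random perturbation removes this loss.

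The results have three limits. They exhibit good meta-parameters but do not show that meta-training finds them. They compare with the averaged Bayes curve, and we do not claim that the logarithmic factors are optimal. Finally, Proposition 1 fixes the kernel, so it leaves open whether a different kernel can always replace the center.

## References

[1] W. Jiang, J. T. Kwok, Y. Zhang. Effective meta-regularization by kernelized proximal regularization. NeurIPS, 2021.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[3] G. Denevi, C. Ciliberto, D. Stamos, M. Pontil. Learning to learn around a common mean. NeurIPS, 2018.

[4] G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

[5] L. Bertinetto, J. Henriques, P. Torr, A. Vedaldi. Meta-learning with differentiable closed-form solvers. ICLR, 2019.

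[6] K. Lee, S. Maji, A. Ravichandran, S. Soatto. Meta-learning with differentiable convex optimization. CVPR, 2019.

[7] N. Saunshi, A. Gupta, W. Hu. A representation learning perspective on the importance of train-validation splitting in meta-learning. ICML, 2021.

[8] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[9] U. Marteau-Ferey, D. Ostrovskii, F. Bach, A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. COLT, 2019.

[10] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[11] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.

[12] R. Herbrich, T. Graepel, C. Campbell. Bayes point machines. *JMLR*, 2001.

[13] R. Gilad-Bachrach, A. Navot, N. Tishby. Bayes and Tukey meet at the center point. COLT, 2004.

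[14] I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.

[15] T. Pearce, F. Leibfried, A. Brintrup. Uncertainty in neural networks: approximately Bayesian ensembling. AISTATS, 2020.

[16] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[17] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.

[18] K. Crammer, M. Mohri, F. Pereira. Gaussian margin machines. AISTATS, 2009.

[19] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

[20] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*, 2025. arXiv:2412.15044.

[21] S. Bobkov, M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inf. Theory*, 2011.

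[22] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[23] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

[24] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[25] B. Klartag, J. Lehec. A note on slicing. arXiv:2611.32328, 2026.

[26] B. Klartag, J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. *GAFA*, 2022.

## Appendix

### A Proof of Lemma 1

The Moreau envelope $\Phi$ is convex and differentiable, with $\nabla\Phi=u/s$. The map $u$ is 1-Lipschitz. Almost everywhere, $\nabla u$ is symmetric and $0\preceq\nabla u\preceq\mathbf I$. Gaussian integration by parts and convexity give

$$\mathbb E\operatorname{tr}\nabla u=\mathbb E\langle\theta,\nabla\Phi(\theta)\rangle\le\mathbb E\Phi(2\theta)-\mathbb E\Phi(\theta).$$

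Substitute $\Phi(\theta)=L(\hat g)+\|u\|^2/(2s)$. ∎

### B Geometry of the Posterior

Fix the inputs. In both theorems, the likelihood is log-concave and depends on $w$ only through $Z_1w,\dots,Z_Mw$, where each $Z_j$ has $k$ rows.

- In Theorem 1 we use $n+1$ examples. Each $Z_j$ is row $y_i$ of $Z(x_i)$ minus another row. Thus $k=1$ and $M=(n+1)(N-1)$.
- In Theorem 2, $Z_j=Z(x_j)$, $k=N$ and $M=n$.

The joint row space of the $Z_j$ does not depend on the labels, and its dimension is $r\le kM$. The base learner leaves the orthogonal component of $\theta$ unchanged. We therefore project $w,\theta,g$ onto this space and identify it with $\mathbb R^r$. The case $r=0$ is trivial.

The projected prior $\mu$ is isotropic and log-concave. The posterior $\nu$ is log-concave, with mean $a$ and covariance $\Sigma\succ0$. Put

$$\pi=\mathcal N(0,s\mathbf I),\qquad D=\mathrm{KL}(\nu\|\mu),\qquad B=\frac{\|a\|^2}{s}+D+1.$$

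Then $\mathbb E_yD=I(w;y)$, which we may assume is finite.

Let $W_j$ have the same row space as $Z_j$ and satisfy $W_j\Sigma W_j^\top=\mathbf I$. Call a vector $v$ *admissible* if $\|W_jv\|\le c_1/\sqrt k$ for all $j$. The universal constant $c_1$ is fixed in the next proof.

**Lemma 2.** *Let $L(g)=\sum_j\ell_j(Z_jg)$ be $\nu$-integrable, with each $\ell_j$ proper, lower semicontinuous and convex. If $V$ has mean zero and is almost surely admissible, then $\mathbb EL(a+V)\le\mathbb E_\nu L$.*

*Proof.* Each summand has an affine lower bound, so each is integrable. Fix $j$. Under $\nu$, the vector $X=W_j(w-a)$ is isotropic and log-concave, of dimension at most $k$. Write $\ell_j(Z_jw)=\varphi(X)$ with $\varphi$ convex.

Fourth moments of isotropic log-concave marginals are universally bounded. By the Cauchy–Schwarz and Markov inequalities, $\mathbb E\langle X,e\rangle^2\mathbf 1_{\|X\|>\rho}\le C\sqrt k/\rho$ for unit $e$. Choose $\rho=C'\sqrt k$ so that

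$$G=\mathbb E\big[XX^\top\mathbf 1_{\|X\|\le\rho}\big]\succeq\tfrac12\mathbf I.$$

Let $\chi=X\mathbf 1_{\|X\|\le\rho}-\mathbb E[X\mathbf 1_{\|X\|\le\rho}]$. Then $\|\chi\|\le2\rho$ and $\mathbb E[X\chi^\top]=G$.

For $\|\xi\|\le1/(4\rho)$, the weight $1+\langle G^{-1}\xi,\chi\rangle$ is nonnegative and has mean one. Under this weight, $X$ has mean $\xi$. Jensen's inequality gives

$$\varphi(\xi)\le\mathbb E\varphi(X)+\big\langle G^{-1}\xi,\ \mathbb E[\varphi(X)\chi]\big\rangle.$$

Take $c_1=1/(4C')$ and $\xi=W_jV$. The last term has mean zero. Summing over $j$ completes the proof. ∎

**Lemma 3.** *Let $s\le c/(k^2\log(2kM))$. There are a symmetric matrix $0\prec\Lambda\preceq\mathbf I$ and a set $\Omega=-\Omega$, both depending on the data, such that:*

*(a) $\|\mathbf I-\Lambda\|_F^2\le-\log\det\Lambda\le D$;*

*(b) $4\Lambda\theta$ is admissible for every $\theta\in\Omega$, and $\pi(\Omega^c)\le(2kM)^{-3}$.*

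*Proof.* The slicing theorem states that every isotropic log-concave density on $\mathbb R^l$ is at most $C_0^l$, for a universal $C_0$. This form follows from [20, Theorem 1.2 and Eq. (6)] and [21, Proposition I.2].

Let $c_0=1/(2\pi eC_0^2)$, where $\pi$ is the usual number in this formula and the next display. Let $\Lambda$ be $(\Sigma/c_0)^{1/2}$ with its eigenvalues capped at one.

Let $\sigma_1^2,\dots,\sigma_l^2$ be the eigenvalues of $\Sigma$ below $c_0$, and project onto their eigenspace. The marginal of $\mu$ has density at most $C_0^l$. The marginal of $\nu$ has entropy at most that of the Gaussian with the same covariance. By data processing,

$$D\ge-\frac12\sum_{i\le l}\log(2\pi e\sigma_i^2)-l\log C_0=-\log\det\Lambda.$$

Since $(1-t)^2\le-\log t$ on $(0,1]$, part (a) follows.

Let $\Omega$ be the set of $\theta$ for which $4\Lambda\theta$ is admissible. As $\Lambda^2\preceq\Sigma/c_0$, each coordinate of $W_j\Lambda\theta$ is Gaussian with variance at most $s/c_0$. It suffices that all these coordinates, at most $kM$ in number, have magnitude at most $c_1/(4k)$. A union bound proves (b). ∎

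Part (a) implies

$$\mathbb E_\theta\|(\mathbf I-\Lambda)\theta-a\|^2\le sB. \tag{3}$$

Our comparator is $q(\theta)=a+2\Lambda\theta\,\mathbf 1_\Omega(\theta)$. The vector $q-a$ is centered and admissible. By Cauchy–Schwarz, $\mathbb E\|\theta\|^2\mathbf 1_{\Omega^c}\le s\sqrt{3r^2(2kM)^{-3}}\le s$. Therefore

$$\mathbb E_\theta\|2\theta-q\|^2\le\|a\|^2+4sD+4s\le4sB.$$

Lemma 1 now gives, for every $L$ to which it applies,

$$\mathbb E_\theta\Big[L(\hat g)+\frac{\|u\|^2}{2s}+\operatorname{tr}\nabla u\Big]\le\mathbb E_\theta L(q)+2B. \tag{4}$$

**Lemma 4.** *We have $\mathbb E_y\|a\|^2\le256\kappa^2\log(2r)\,I(w;y)+2$. If $w$ is Gaussian, then $\mathbb E_y\|a\|^2\le2I(w;y)$.*

*Proof.* Suppose $\mathbb Ee^{\langle\xi,U\rangle}\le e^{\sigma^2\|\xi\|^2/2}$ for all $\xi$. The Donsker–Varadhan inequality, optimized over $\xi$ for each $y$, gives

$$\mathbb E\big\|\mathbb E[U\mid y]\big\|^2\le2\sigma^2I(U;y). \tag{5}$$

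This proves the Gaussian case.

In general, observe $tw$ plus a standard Brownian motion independent of $(w,y)$. Let $\mu_t$ be the law of $w$ given this process up to time $t$, with mean $b_t$ and covariance $A_t$. We use the standard facts of stochastic localization [22, 26]. The law $\mu_t$ is $t$-strongly log-concave. For a Brownian motion $\beta_t$ in the observation filtration,

$$db_t=A_t\,d\beta_t,\qquad dA_t=\sum_iH_i\,d\beta_{t,i}-A_t^2\,dt,$$

where $H_i=\int(v-b_t)_i(v-b_t)(v-b_t)^\top d\mu_t(v)$. Whitening $\mu_t$ shows that $\sum_iH_i^2\preceq\kappa^2\|A_t\|^3\mathbf I$.

Let $\zeta$ be the first time at which $\|A_t\|=2$. For $\gamma>0$, the second derivative of $\operatorname{tr}e^{\gamma A}$ in direction $H$ is at most $\gamma^2\operatorname{tr}(e^{\gamma A}H^2)$. Before time $\zeta$, the Itô drift of $\operatorname{tr}e^{\gamma A_t}$ is thus at most $4\kappa^2\gamma^2\operatorname{tr}e^{\gamma A_t}$. Hence

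$$\mathbb P(\zeta\le T)\le r\exp(-\gamma+4\kappa^2\gamma^2T).$$

With $T=1/(32\kappa^2\log(2r))$ and $\gamma=1/(8\kappa^2T)$, this is at most $1/(4r)$.

Write $w=U+U'$, where

$$U=b_{T\wedge\zeta}+(w-b_T),\qquad U'=b_T-b_{T\wedge\zeta}.$$

Then $\mathbb E\|U'\|^2\le\mathbb E[\operatorname{tr}A_\zeta\,\mathbf 1_{\zeta<T}]\le1$.

Given the observations up to time $T$, strong log-concavity makes $w-b_T$ sub-Gaussian with variance proxy $1/T$. The stopped martingale $b_{T\wedge\zeta}$ has variance proxy $4T\le1/T$. So (5) applies to $U$ with $\sigma^2=2/T$. Finally, $I(U;y)\le I(w;y)$ by data processing, and therefore $\mathbb E_y\|a\|^2\le(8/T)\,I(w;y)+2$. ∎

Average over the inputs as well. With $I=I_{n+1}$ in Theorem 1 and $I=I_n$ in Theorem 2,

$$\mathbb EB\le C\kappa^2s^{-1}\log(2Nn)\,(I+1). \tag{6}$$

### C Proof of Theorem 1

Draw $n+1$ examples. Let $\delta_1(g),\dots,\delta_M(g)$ be the affine differences between the score of the correct class and those of the other classes. Define

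$$P_\eta=\{g:\delta_j(g)\ge\eta\text{ for all }j\}.$$

Ties have probability zero, so $\min_j\delta_j(a)>0$ almost surely. Choose $\eta>0$ so that the event $\mathcal E=\{\min_j\delta_j(a)\ge2\eta\}$ has probability at least $1-1/n$.

**Active constraints.** Apply Lemma 2 to the convex indicator of $P_0$, with $V=\pm v$ equally likely. This shows that $a+v\in P_0$ for every admissible $v$. By Lemma 3(b), $\delta_j(q)\ge\delta_j(a)/2$ for all $j$ and $\theta$. Thus $q\in P_\eta$ on $\mathcal E$.

On $\mathcal E$, take $L$ in (4) to be the convex indicator of $P_\eta$. Then $\hat g$ is the projection of $\theta$ onto $P_\eta$, and

$$\mathbb E_\theta\operatorname{tr}\nabla u\le2B.$$

For almost every $\theta$, this projection agrees locally with the projection onto the affine hull of the smallest face containing $\hat g$. Hence $\operatorname{tr}\nabla u$ is the rank of the active constraint normals.

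**Leave-one-out.** The vector $\hat g-\theta$ is a nonnegative combination of active normals. By Carathéodory's theorem for cones, at most $\operatorname{tr}\nabla u$ of them are needed. Deleting an example that owns none of these constraints leaves $\hat g$ optimal, and $\hat g$ classifies that example correctly.

So there are at most $\operatorname{tr}\nabla u$ leave-one-out errors. By exchangeability, the projection rule trained on $n$ examples is infeasible or errs with probability at most

$$\frac1n+\frac{2\,\mathbb EB}{n+1}.$$

**Hinge loss.** Whenever the polyhedron is nonempty, the projection has finite Lagrange multipliers $\alpha_j$. It minimizes the hinge objective as soon as $\lambda\max_j\alpha_j\le1$. By dominated convergence, a sufficiently small fixed $\lambda$ adds at most $1/n$ to the error probability. The total error is at most $4\,\mathbb EB/n$, and (6) completes the proof. ∎

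### D Proof of Theorem 2

Fix the inputs. Let $p_g(y)$ be the likelihood of all labels. Let $p_\mu$ and $p_\pi$ be its mixtures under $\mu$ and $\pi$. Normalize the training loss as

$$L(g)=-\log p_g(y)+\log p_\mu(y)+D.$$

This does not change $\hat g$, and it gives $\mathbb E_\nu L=0$. Write $\mathbb E_\Omega$ for expectation over $\theta\sim\pi$ conditioned on $\Omega$. Under this law $\theta$ is symmetric. Also $\mathbb E_\Omega F\le2\mathbb E_\theta F$ for $F\ge0$.

**Step 1: bounding the degrees of freedom.** The training loss in (4) can be negative, so we first bound it from below. Put

$$\Gamma=-\log\int e^{-L}d\pi=\log\frac{p_\mu(y)}{p_\pi(y)}+D.$$

Since $p_\pi$ is a probability density, $\mathbb E_y\Gamma\ge0$.

Let $g_0=\mathbb E_\theta\hat g=-\mathbb E_\theta u$. Let $Q_0$ be the law of

$$\tfrac34\big(a+\tfrac43\Lambda\theta\big)+\tfrac14g_0$$

with $\theta$ conditioned on $\Omega$. Convexity and Lemma 2 give $\mathbb E_{Q_0}L\le L(g_0)/4$. A change of variables, symmetry, and $\|\Lambda\theta\|\le\|\theta\|$ give

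$$\mathrm{KL}(Q_0\|\pi)\le-\log\pi(\Omega)-\log\det\Lambda+\frac{\|\frac34a+\frac14g_0\|^2}{2s}\le B+\frac{\|g_0\|^2}{16s}.$$

The variational inequality $\Gamma\le\mathbb E_{Q_0}L+\mathrm{KL}(Q_0\|\pi)$ and Jensen's inequality now yield

$$\mathbb E_\theta L(\hat g)\ge L(g_0)\ge4\Gamma-4B-\frac{\mathbb E_\theta\|u\|^2}{4s}.$$

Insert this into (4), where $\mathbb E_\theta L(q)\le0$ by Lemma 2. We obtain $\mathbb E_\theta[\|u\|^2/(4s)+\operatorname{tr}\nabla u]\le6B-4\Gamma$. Averaging over the data,

$$\mathbb E\Big[\frac{\|u\|^2}{4s}+\operatorname{tr}\nabla u\Big]\le6\,\mathbb EB. \tag{7}$$

**Step 2: smoothing the solution.** Let $\varepsilon=1/(2n(1+R))$ and

$$\Psi(\theta)=(1-\varepsilon)\hat g(\theta)+\varepsilon(a+\Lambda\theta).$$

This map is Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection. Let $Q$ be the law of $\Psi(\theta)$ with $\theta$ conditioned on $\Omega$.

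Optimality of $\hat g$ gives

$$L(\hat g)\le L(a+\Lambda\theta)+\frac{\|(\mathbf I-\Lambda)\theta-a\|^2}{2s}.$$

By convexity, Lemma 2 and (3),

$$\mathbb E_QL\le B. \tag{8}$$

Put $J=\mathbf I-(1-\varepsilon)\nabla u\succeq\varepsilon\mathbf I$, so that $\nabla\Psi=J-\varepsilon(\mathbf I-\Lambda)$. Then

$$\det\nabla\Psi=\det J\cdot\det\Big(\mathbf I-\varepsilon(\mathbf I-\Lambda)^{1/2}J^{-1}(\mathbf I-\Lambda)^{1/2}\Big)\ge\det J\cdot\det\Lambda.$$

On $[0,1]$ we have $-\log(1-(1-\varepsilon)t)\le t\log(1/\varepsilon)$. Hence

$$-\log\det\nabla\Psi\le\log(1/\varepsilon)\operatorname{tr}\nabla u+D.$$

The displacement $v(\theta)=\theta-\Psi(\theta)=(1-\varepsilon)u+\varepsilon((\mathbf I-\Lambda)\theta-a)$ is monotone. Pairing $\theta$ with $-\theta$ shows that $\mathbb E_\Omega\langle\theta,v\rangle\ge0$. Consequently,

$$\mathbb E_\Omega\big[\|\Psi\|^2-\|\theta\|^2\big]\le\mathbb E_\Omega\|v\|^2\le2\mathbb E_\theta\|u\|^2+2sB.$$

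The change-of-variables formula gives

$$\begin{aligned}\mathrm{KL}(Q\|\pi)&=-\log\pi(\Omega)+\mathbb E_\Omega\Big[-\log\det\nabla\Psi+\frac{\|\Psi\|^2-\|\theta\|^2}{2s}\Big]\\&\le2B+2\log(1/\varepsilon)\,\mathbb E_\theta\operatorname{tr}\nabla u+\frac{\mathbb E_\theta\|u\|^2}{s}.\end{aligned} \tag{9}$$

**Step 3: generalization.** Return to $\mathbb R^d$, extending $\Psi$ by the identity on the orthogonal complement. Then (9) holds with the data-independent reference law $\pi=\mathcal N(0,s\mathbf I_d)$.

Let $\Delta(w,g)$ be the squared Hellinger distance between the two label laws, averaged over a fresh input. For fixed $w$ and $g$, expectation over the support set gives

$$\mathbb E\,e^{-(L(g)-L(w))/2}=(1-\Delta(w,g))^n\le e^{-n\Delta(w,g)}.$$

Integrate over $g\sim\pi$, and apply the Donsker–Varadhan and Jensen inequalities as in [19]. Then average over $w$, using $\mathbb EL(w)=0$. By (7)–(9),

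$$n\,\mathbb E\,\mathbb E_{g\sim Q}\Delta(w,g)\le\mathbb E\Big[\tfrac12\mathbb E_QL+\mathrm{KL}(Q\|\pi)\Big]\le C\log(1/\varepsilon)\,\mathbb EB.$$

It remains to remove the smoothing. Since $h^2\le\mathrm{TV}$, Assumption 2, (3) and (7) give

$$\mathbb E\Delta(\Psi,\hat g)\le R\,\varepsilon\,\mathbb E\big\|u-((\mathbf I-\Lambda)\theta-a)\big\|\le\frac{C\,\mathbb EB}{n}.$$

Use the Hellinger triangle inequality on $\Omega$, and $\Delta\le1$ on $\Omega^c$, which has probability at most $1/n$. This gives $\mathbb E\Delta(w,\hat g)\le C\log(1/\varepsilon)\,\mathbb EB/n$. The claim follows from (6). ∎

### E Proof of Corollary 1

Let $p$ be the true label law at a query, and let $\hat p$ be the prediction of any $t$-shot learner. A classifier is treated as a point mass. For noise-free labels, $h^2(p,\hat p)$ is then its error indicator.

Put $\tilde p=(1-1/n)\hat p+1/(n|\mathcal Y|)$. Then $h^2(p,\tilde p)\le h^2(p,\hat p)+1/n$ and $p/\tilde p\le n|\mathcal Y|$. The elementary inequality

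$$z\log z-z+1\le C(1+\log_+z)(\sqrt z-1)^2,\qquad z\ge0,$$

gives $\mathrm{KL}(p\|\tilde p)\le C\log(2n|\mathcal Y|)\,h^2(p,\tilde p)$.

By the chain rule, $I_n$ is the sum over $t<n$ of the expected KL risk of the $t$-shot posterior predictive law. That law minimizes the KL risk. Hence

$$I_n\le C\log(2n|\mathcal Y|)\Big(1+\sum_{t<n}\mathcal R_t^*\Big).$$

Substitute this into Theorem 2, and its version for $n+1$ into Theorem 1. ∎

### F Proof of Proposition 1

Let $b=n^{1/8}$. The space consists of a plane together with further orthonormal vectors $e_j$ and $e_{j,i}$, for $j\le4$ and $i\le n^2$. Let $t_1,\dots,t_4$ be the four signed coordinate vectors of the plane, and let $\gamma=\sqrt{2+b^{-2}}\in[1,2]$.

For each $j$, with probability $b/n$ the input lies in cluster $j$ and equals

$$x=\frac{t_j+e_j+e_{j,i}/b}{\gamma},\qquad i\text{ uniform}.$$

Otherwise it is uniform on the unit circle of the plane.

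**Part (ii).** Given $n+1$ inputs, the labels on the circle have at most $2(n+1)$ possible patterns. A label in cluster $j$ differs from $\operatorname{sign}\langle w,t_j+e_j\rangle$ with probability at most $1/b$. The expected number of cluster inputs is at most $8b$. Therefore

$$I_{n+1}\le\log(2n+2)+4\log2+8\log(eb)\le C\log n.$$

The Gaussian case of Lemma 4 gives $\mathbb EB\le C\log^2n$. Appendix C, with the two scores $\pm\langle w,x\rangle/2$, bounds the error by $4\,\mathbb EB/n$. Some fixed $\theta$ does at least as well as this average.

**Part (i).** Rescaling $g$ reduces the problem to $\eta=1$. Consider the following three events.

1. Every input in the four clusters has label $-1$.
2. Each cluster contains at most $2b$ support examples.
3. When the circle is divided into $\lceil200b^3\rceil$ equal arcs, each arc contains at least $cn/b^3$ support examples.

The first holds if $\langle w,t_j+e_j\rangle\le-1$ and $|\langle w,e_{j,i}\rangle|<b$ for all $i,j$. Its probability is thus bounded below by a positive constant. The other two have probability tending to one, by Chernoff bounds. Assume all three hold.

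The optimality conditions for (2) are

$$\lambda\hat g=\sum_l\alpha_ly_lx_l,\qquad0\le\alpha_l\le1, \tag{10}$$

where $\alpha_l=1$ if example $l$ has margin below one, and $\alpha_l=0$ if its margin exceeds one.

Let $v$ be the planar part of $\hat g$. Choose $j$ to maximize $A=\langle v,t_j\rangle$, so that $\|v\|\le\sqrt2A$. Put $F=-\langle\hat g,e_j\rangle$. By (10), $0\le F\le2b/\lambda$. Every unseen input of cluster $j$ has score $(A-F)/\gamma$. We show that this score is positive.

Suppose instead that $A\le F$. If $F>0$, take the support example of cluster $j$ with the largest $\alpha_l$, and let $i$ be its index. By (10), $-\langle\hat g,e_{j,i}\rangle\ge F/(2b^2)$. Its margin is at most one, so

$$1\ge\frac{F-A+F/(2b^3)}{\gamma}.$$

Thus $F\le4b^3$, which also holds if $F=0$. It follows that $\|v\|\le6b^3$ and $\lambda\|v\|\le3b$.

Let $\omega$ be the unit vector along the planar part of $w$. On the circle, $y\langle x,\omega\rangle=|\langle x,\omega\rangle|$. The set $\{x:|\langle v,x\rangle|<1\}$ contains an arc of length $1/(3b^3)$, and hence at least nine consecutive arcs of the partition. On one of these, $|\langle x,\omega\rangle|\ge c/b^3$ throughout. All support examples on that arc have $\alpha_l=1$.

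Take the inner product of (10) with $\omega$. The circle terms are nonnegative, and the clusters contribute at least $-8b$. Therefore

$$3b\ge\lambda\langle v,\omega\rangle\ge\frac{cn}{b^6}-8b=cb^2-8b.$$

This is false for large $n$. Hence $A>F$, and every unseen input of cluster $j$ is misclassified. These inputs have total probability at least $(b/n)(1-2b/n^2)$. The expected error is therefore at least $cn^{-7/8}$, for every $\lambda>0$. ∎
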